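# Cross-Silo Federated Learning with Hidden Contributions: A Sharp Patience Threshold and the Need for Free Riders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-silo federated learning (FL), the same organizations train a shared model repeatedly. Zhang, Ma and Chen showed that repetition can convert most free riders into contributors when contributions are observed, and left the unobserved case open. We solve that case for perfect public equilibria when clients see only a noisy measurement of the global model's loss. Let $N$ be the number of clients, $\delta$ the discount factor, $\sigma$ the relative noise level, and $\kappa=1/(\sigma\sqrt{1-\delta})$. The largest sustainable amount of training data has order $\min\{N,\kappa\}$, and the smallest sustainable cost per client has order $N^{-1/3}+\kappa^{-1/2}$. The first-best cost is asymptotically attainable **if and only if** $(1-\delta)\sigma^2N^{4/3}\to0$. The equilibrium attaining it uses client selection and a binary tree of work debts. It needs no payments, no inspection of updates, and no exclusion from the model. Hidden contributions also reverse the role of free riders. In a polynomially wide range around the threshold, every near-optimal equilibrium has almost all clients free riding in a typical time slot.

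## 1 Introduction

### 1.1 Background and Motivations

The global model in cross-silo FL is a public good: all clients use it, while each bears its own training cost. Zhang, Ma and Chen [1] model this as an infinitely repeated game. They construct an equilibrium in which a client that trains on too little data triggers a permanent return to selfish play.

That punishment requires knowing how much data each client used. A client can, however, send an update without doing the work behind it, and secure aggregation [2] hides individual updates even from the server. The conclusion of [1] lists unobserved participation as a problem for future work.

What clients can see is how well the global model performs. This signal is anonymous. It also becomes less informative about each client as the total amount of data grows, so successful cooperation weakens the evidence that supports it.

**Key Question 1:** *How much cooperation can be sustained when only the performance of the global model is observed?*

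The design goal in [1] is to minimize the number of free riders. With hidden contributions, every additional contributor needs a stake in the same noisy signal.

**Key Question 2:** *Is minimizing the number of free riders still the right goal?*

### 1.2 Contributions

- *Sharp Patience Threshold:* We determine the optimal amount of data and the optimal cost up to constant factors. We also give a necessary and sufficient condition for asymptotic efficiency (Theorem 4). There are no logarithmic gaps.
- *Necessity of Free Riders:* For fixed noise, efficiency is possible once $1/(1-\delta)\gg N^{4/3}$. If a constant fraction of clients participates on average, it requires $1/(1-\delta)=\Omega(N^{5/3})$. In pure equilibria where most clients always contribute outside punishment phases, it requires exponential patience (Theorem 2).
- *Explicit Equilibrium:* Algorithm 1 attains the bounds as an exact equilibrium. It does not use individual valuations, beyond a lower bound for the clients it selects.

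### 1.3 Related Work

**Incentives in FL:** Karimireddy *et al.* [3] reward contributions with model accuracy. Chen *et al.* [4] cross-check submissions and degrade the data returned to suspicious agents. Yi *et al.* [5] study dynamics of repeated participation decisions. In our setting no individual submission is examined, and all clients receive the same model.

**Moral Hazard in Teams:** Holmström [6] identified the role of a budget breaker. Radner *et al.* [7] showed that an anonymous signal can keep patient partners inefficient, and Fudenberg *et al.* [8] proved a folk theorem under identifiability conditions. The qualitative idea that a designated shirker can help is known. Kobayashi *et al.* [9] show, for patient teams with binary output, that the best equilibrium sometimes lets someone shirk at every history. We quantify how much free riding and how much patience are needed as the group grows.

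**Monitoring versus Discounting:** The closest quantitative work is by Sugaya and Wolitzky. In [10] they bound incentives through the variance of continuation payoffs. We use that idea, and it already suggests the scale $\kappa$. In [11] they link cooperation under independent player-level noise to per-capita channel capacity, with a near converse under an identification condition. They also show that collective incentives need far more patience, and Theorem 2(ii) is an analogue of that result. Our signal identifies no one. The new ingredients are an exponential-potential bound, which gives the exact necessary condition, and an equilibrium that matches it. The equilibrium uses promised values in the manner of [12].

Section 2 presents the model. Section 3 derives limits on cooperation, Section 4 attains them, and Section 5 concludes. All proofs are in the appendices.

## 2 System Model

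### 2.1 Cost of Clients in One Time Slot

There are $N\ge2$ clients. We measure data in units of one local data set. Client $n$ trains on $x_n\in[0,1]$, and $X=\sum_nx_n$. Its cost is

$$u_n=r_nA(X)+x_n,\qquad A(X)=(X+x_0)^{-1/2}.$$

With $x_0=0$ this is the cost in [1], after dropping constants and dividing by the cost of training on a full local data set. In their notation, $r_n=\rho_n/(E_n\sqrt{GD^3})$. We fix any $x_0\in(0,1/3]$, so that a slot without training has finite loss. Note that $A(0)\ge2A(1)$.

A client is *data-limited* if $r_n\ge2(1+x_0)^{3/2}$, which means that it would use all its data when training alone. Every client in the default simulation of [1] has this property.

**Assumption 1.** All $r_n$ lie in $[0,R]$, and at least half of the clients are data-limited.

The mean $\bar r$ of the $r_n$ therefore lies in $[1,R]$.

### 2.2 Information of Clients

Clients observe the loss $A(X)$ with a multiplicative error. Equivalently, they observe

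$$Y=\ln(X+x_0)+\sigma\xi,$$

where $\xi$ is drawn independently in each slot. They learn nothing else about each other's choices.

**Assumption 2.** The noise $\xi$ has median zero and a positive $C^1$ density $f$. Its score $\zeta=f'(\xi)/f(\xi)$ satisfies $\mathbb Ee^{s_0|\zeta|}<\infty$ for some $s_0>0$.

In particular, $\mathbb E\zeta=0$. The assumption covers Gaussian noise. It also covers the log-chi-squared noise that arises when the loss is the error of a pooled Gaussian sample mean.

### 2.3 Interactions in the Infinite Time Horizon

**Game 1 (Repeated FL with Hidden Contributions).** In each slot $t=0,1,\dots$:

- *Selection:* The server announces a set $S_t$ of clients, using the public history and a public lottery. Other clients' updates are not aggregated, so $x_n=0$ for $n\notin S_t$.
- *Strategies:* Each selected client privately chooses $x_n\in[0,1]$.
- *Histories:* All clients receive the model and observe $Y$.
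- *Objectives:* Client $n$ minimizes $\langle u_n\rangle$, where $\langle z\rangle=(1-\delta)\sum_t\delta^t\mathbb Ez_t$.

Always selecting everyone is allowed, so our impossibility results also hold without selection.

**Definition 1.** A *perfect public equilibrium* (PPE) consists of a selection rule and possibly mixed client strategies that depend only on the public history, such that no client gains by deviating after any public history.

We evaluate a PPE by three quantities:

- the training data $\langle X\rangle$;
- the average cost $W=\bar r\langle A\rangle+\langle X\rangle/N$;
- the participation rate $\Pi=\langle|\{n:x_n>0\}|\rangle/N$.

Thus $1-\Pi$ is the discounted fraction of free riders. Let $W^*$ be the infimum of $W$ over all PPE, and let $W^{\rm fb}$ be its minimum without incentive constraints. For large $N$,

$$W^{\rm fb}=(3H_*-x_0)/N,\qquad H_*=(\bar rN/2)^{2/3},$$

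attained at $X=H_*-x_0$.

Put $\kappa=1/(\sigma\sqrt{1-\delta})$. Throughout, we assume

$$\delta\ge1/2,\qquad 1\le\kappa\le1/(1-\delta).$$

For fixed $\sigma$, this holds for all $\delta$ near 1. Positive constants $c,C,C_i,M_0,\eta_0$, and those implicit in $\asymp$, depend only on $R$, $x_0$ and $f$. The values of $c$ and $C$ may change between lines.

## 3 Incentive Analysis

### 3.1 Incentives in One Time Slot

Fix a PPE. Let $\mathbb E_t$ condition on the public history including $S_t$, and put $\mu=\mathbb E_tX_t$. The continuation cost of client $n$ is $w_n=r_na+b_n$, where

$$a=(1-\delta)\sum_{s\ge t}\delta^{s-t}\mathbb E_tA(X_s),\qquad b_n=(1-\delta)\sum_{s\ge t}\delta^{s-t}\mathbb E_tx_{n,s}.$$

We call $b_n$ the client's *debt*. A prime on these variables denotes their value in the next slot.

**Lemma 1.** *There is $M_0\ge2$ with the following property. Let $g(x)=x$ or $g(x)=\mathbf 1\{x>0\}$, and put*

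$$\bar g_n=\mathbb E_tg(x_n),\qquad Z_n=\frac{\zeta g(x_n)}{\sigma(X+x_0)}.$$

*Whenever $\mu\ge M_0$,*

$$\delta\,\mathbb E_t[w_n'Z_n]\ge\tfrac12(1-\delta)\bar g_n,\qquad \mathbb E_tZ_n^p\le C\bar g_n(\sigma\mu)^{-p}\quad(p=2,4).$$

*Proof.* See Appendix A.

A contributor's continuation cost must therefore fluctuate by order at least $(1-\delta)\sigma\mu$, however little it contributes. A free rider faces no such requirement.

### 3.2 Limit on Training Data

**Theorem 1.** *There is $C_0$ with the following property. Let $M\ge M_0$ and $\lambda=C_0(\kappa/M)^2$, and suppose $(1-\delta)\lambda^2\le1/2$. Then every PPE satisfies*

$$\langle\mu\mathbf 1\{\mu\ge M\}\rangle\le e^\lambda\Big(2\langle\mu\mathbf 1\{\mu<M\}\rangle+C\kappa\sqrt{\langle A^2\rangle}\Big).\tag{1}$$

*In particular, every PPE has $\langle X\rangle\le C\kappa$.*

*Proof.* See Appendix B.

Inequality (1) says more than the bound on the mean. A federation cannot hold its data steady at any fixed positive fraction of a large $\kappa$, however many clients it has.

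### 3.3 Necessity of Free Riders

A pure equilibrium of the one-slot game has $X\le(R/2)^{2/3}$. In a pure PPE, call a client *steady* if it contributes a positive amount after every history at which $X>(R/2)^{2/3}$. All contributors in a trigger strategy of the kind used in [1] are steady.

**Theorem 2.**

*(i) Every PPE satisfies $\Pi\le C\kappa^{2/5}W$.*

*(ii) In a pure PPE, every steady data-limited client has*

$$\langle u_n\rangle\ge c\min\Big\{1,\Big(\frac{\sigma}{\ln(1/(1-\delta))}\Big)^{1/3}\Big\}.$$

*Proof.* See Appendix C.

If three quarters of the clients are steady, then at least one quarter are both steady and data-limited. In that case $W=O(N^{-1/3})$ forces $1/(1-\delta)\ge\exp(\Omega(\sigma N))$ as $N\to\infty$.

## 4 Repeated Game Analysis

### 4.1 Cooperative Participation Strategy

One team of clients works while another rests. A poor model raises the workers' debts and lowers those of the resting team.

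The difficulty is that debts are bounded. Abandoning cooperation when a debt reaches its cap is too costly, since efficiency tolerates a breakdown only with discounted probability $o(N^{-1/3})$. Instead, we split a heavily indebted team into halves that absorb each other's shocks. Less data is then used, so each member is easier to monitor and smaller shocks suffice. The splitting can continue down to a single client, who works voluntarily.

Fix a target $H\ge1$. Choose $K=2^L$ with $40H\le K<80H$, and place $K$ data-limited clients at the leaves of a complete binary tree. One more data-limited client is the *reserve*. No other client is ever selected.

Choose $c_f\in(0,1]$ such that $\Pr(0\le\xi<z)\ge c_f\min\{z,1\}$ for all $z\ge0$. For each depth $0\le j<L$, define

$$k_j=j+21,\qquad\Delta_j=k_j^{-3},\qquad\gamma_j=\frac{200}{c_f}(1-\delta)k_j^5(1+\sigma K2^{-j}).$$

We assume that

$$\eta:=(1-\delta)(H+\sigma^2H^2)\le\eta_0,$$

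where $\eta_0\le1/16$ is a sufficiently small constant.

**Ledger.** Each internal node at depth $j$ has a *heavy* child, a *light* child, and a *tilt* $y\in[1,2k_j]$. The edge to the heavy child carries the factor $1-\Delta_j/y$. The edge to the light child carries $1-\Delta_jy$. The root has the fixed value

$$b_*=\frac{H}{K\prod_{j<L}(1-\Delta_j)}.$$

The value of any other node is its parent's value times the edge factor. The debt $b_n$ is the value of leaf $n$. Initially all tilts equal 1, so $b_n=H/K$.

**Team.** Start at the root $v_0$. While the current node $v_j$ is internal and its tilt exceeds $k_j$, move to its heavy child $v_{j+1}$. Let $v_J$ be the last node. If $J<L$, the *team* consists of the leaves in the subtree of its heavy child. If $J=L$, the team is the leaf $v_J$.

**Update.** Put $\tau_0=(1-\delta)/\delta$. For each internal node $v_j$ on this path, with tilt $y_j$, define $\hat y_j$ and $\tau_{j+1}$ by

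$$1-\Delta_j\hat y_j=(1+\tau_j)(1-\Delta_jy_j),\qquad 1+\tau_{j+1}=(1+\tau_j)\frac{1-\Delta_j/y_j}{1-\Delta_j/\hat y_j}.\tag{2}$$

There are two successor ledgers, $+$ and $-$:

- Both give $v_j$ the tilt $\hat y_j$ for $j<J$.
- If $J<L$, they give $v_J$ the tilts $y^\pm=\hat y_J\pm\gamma_J$.
- All other tilts are unchanged.

A tilt below 1 is replaced by its reciprocal and the children's labels are swapped. This leaves the edge factors unchanged. With $b_n^\pm$ the new debts, define $p_n$ by

$$b_n=(1-\delta)p_n+\delta(b_n^++b_n^-)/2.\tag{3}$$

**Lemma 2.** *Both successors are valid ledgers. Outside the team $p_n=0$, and in the team $b_n\le p_n\le1/2$. If $J<L$, every team member has*

$$\delta(b_n^+-b_n^-)\ge\frac2{c_f}(1-\delta)(1+\sigma K2^{-J}).\tag{4}$$

*Proof.* See Appendix D.

**Lottery.** The selection lottery has a parameter $\iota\in[0,1/2]$. With probability $\iota$, select nobody. Otherwise, lay intervals of lengths $p_n/(1-\iota)$ end to end, and select the clients whose intervals meet a uniformly shifted integer grid. If that set is empty, select the reserve.

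Tree client $n$ is selected with probability exactly $p_n$. The grid selects $\sum_np_n/(1-\iota)$ clients, rounded up or down. Let $\ell(\iota)$ be the expected loss when selected clients use all their data. Then $\ell$ is continuous and

$$\ell(0)\le A(1)\le\ell(1/2).\tag{5}$$

To measure how far the ledger is from balance, put

$$q_j(y)=\max\{0,\ y+1/y-2-8\gamma_j^2\},\qquad Q=\sum_{v\ \rm internal}2^{j(v)/2}q_{j(v)}(y_v),$$

where $j(v)$ is the depth of $v$ and $y_v$ is its tilt.

**Lemma 3.** *There are $C_1,C_2$ such that every ledger satisfies*

*(a) $Q^+\ge Q^-$;*

*(b) $(Q^++Q^-)/2\le Q+C_2(1-\delta)\eta$;*

*(c) $\ell(0)\le H^{-1/2}\big[1+C_1(\sqrt\eta+1/H+Q/\sqrt\eta)\big]$.*

*Proof.* See Appendix E.

### 4.2 Perfect Public Equilibrium

Define

$$V=H^{-1/2}\Big[1+C_1\Big(\sqrt\eta+\frac1H+\frac{Q+C_2\eta}{\sqrt\eta}\Big)\Big].$$

The state at the start of a slot, before the lottery, is a ledger together with a promised loss $a\in[\min\{A(1),V\},A(1)]$.

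> **Algorithm 1: Selection by a Tree of Debts**
>
> Start with all tilts equal to 1 and $a=\min\{A(1),V\}$. In each slot:
>
> 1. Compute the team, both successor ledgers, and the $p_n$.
> 2. For $s\in[0,1]$, let $a^\pm(s)=\min\{A(1),V^\pm+sA(1)\}$. Take the least $s$ satisfying
> $$a=(1-\delta)\ell(s/2)+\delta\big(a^+(s)+a^-(s)\big)/2.\tag{6}$$
> 3. Run the lottery with $\iota=s/2$. Ask each selected client to use all its data.
> 4. If $J<L$ and $m\ge1$ team members were selected, the outcome is $+$ when $Y<\ln(m+x_0)$ and $-$ otherwise. In every other case, toss a public fair coin.
> 5. Move to the corresponding ledger and promise $a^\pm(s)$.

**Theorem 3.** *Suppose $H\ge1$, $\eta\le\eta_0$, and at least $80H+1$ clients are data-limited. Then Algorithm 1 is well defined, obeying it is a PPE, and*

$$H\le\langle X\rangle\le H+1,\qquad\langle A\rangle\le H^{-1/2}(1+C\sqrt\eta+C/H).$$

*Proof.* See Appendix F.

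The same strategies form an equilibrium for every valuation profile under which the $K+1$ chosen clients are data-limited. Their exact valuations may therefore be private. Also, since $a\le A(1)$ and debts are at most 1, no client prefers training alone at the start of any slot.

### 4.3 Optimal PPE

Theorems 1 and 3 together give the main result.

**Theorem 4.**

*(i) The supremum of $\langle X\rangle$ over all PPE is $\asymp\min\{N,\kappa\}$.*

*(ii) $W^*\asymp N^{-1/3}+\kappa^{-1/2}$.*

*(iii) Along any sequence of games with $N\to\infty$ and $R,x_0,f$ fixed,*

$$\frac{W^*}{W^{\rm fb}}\to1\quad\Longleftrightarrow\quad(1-\delta)\sigma^2N^{4/3}\to0.$$

*Proof.* See Appendix G.

**Corollary 1.** *If $\kappa\to\infty$ and $\kappa=o(N^{5/6})$, then every sequence of PPE with $W=O(W^*)$ has $\Pi\to0$.*

Indeed, Theorems 2(i) and 4(ii) give $\Pi=O(\kappa^{2/5}N^{-1/3}+\kappa^{-1/10})$.

The table compares the patience needed for asymptotic efficiency when $\sigma$ is fixed.

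| Setting | Condition on $1/(1-\delta)$ |
|---|---|
| Observed contributions | A constant suffices |
| Hidden contributions | $\omega(N^{4/3})$ is necessary and sufficient |
| Hidden, $\Pi$ bounded away from zero | $\Omega(N^{5/3})$ is necessary |
| Hidden, pure, three quarters of clients steady | $\exp(\Omega(N))$ is necessary |

For the first row, split the first-best amount equally among the data-limited clients and stop training after any deviation. A deviation saves $O(N^{-1/3})$ and loses a constant.

## 5 Conclusion

We determined how much cooperation a cross-silo federation can sustain from the performance of its model alone. The threshold for efficiency is $\sigma^2N^{4/3}$, and near it almost all clients must free ride in a typical slot.

The results have three limitations. The impossibility bounds concern public strategies, so private strategies or secret audits might lower the threshold. The construction relies on the server's ability to select clients. Its constants are also very large, so Algorithm 1 establishes a scaling law and is not a tuned protocol.

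## Appendix A: Proof of Lemma 1

All terms vanish for an unselected client, so let $n$ be selected.

Given the public history, the contributions are independent. If $\mu\ge2$, then $X_{-n}=X-x_n$ has mean at least $\mu/2$. Chernoff's bound gives $\Pr(X_{-n}\le\mu/4)\le e^{-\mu/16}$. Hence, for $0<p\le4$,

$$\mathbb E_t(X_{-n}+x_0)^{-p}\le(4/\mu)^p+x_0^{-p}e^{-\mu/16}\le C\mu^{-p}.\tag{7}$$

The moment bounds follow, because $\zeta$, $x_n$ and $X_{-n}$ are independent and $g^p\le g$.

Let $G(z)$ be the expectation of $w_n'$ when $Y=z+\sigma\xi$. Since $w_n'$ is bounded and $f'$ is integrable, $G$ is $C^1$ with bounded derivative $G'(z)=-\sigma^{-1}\mathbb E[w_n'\zeta]$.

Consider the one-slot deviation from $x_n$ to $\max\{0,x_n-\varepsilon g(x_n)\}$. It cannot lower the client's cost. Dividing by $\varepsilon$ and using dominated convergence as $\varepsilon\downarrow0$, we get

$$(1-\delta)\mathbb E_t\big[g(x_n)(1-r_n|A'(X)|)\big]\le\delta\,\mathbb E_t[w_n'Z_n].$$

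By (7), $r_n\mathbb E_t[g(x_n)|A'(X)|]\le C\bar g_n\mu^{-3/2}$. This is at most $\bar g_n/2$ when $M_0$ is large. ∎

## Appendix B: Proof of Theorem 1

**A variance bound.** Let $z_t$ be a bounded flow with continuation value $U_t=(1-\delta)\mathbb E_tz_t+\delta\mathbb E_tU_{t+1}$. By convexity,

$$U_t^2\le(1-\delta)\mathbb E_tz_t^2+\delta\mathbb E_tU_{t+1}^2-\delta\operatorname{Var}_t(U_{t+1}).$$

Multiplying by $\delta^t$, taking expectations and summing gives

$$\sum_t\delta^{t+1}\mathbb E\operatorname{Var}_t(U_{t+1})\le\langle z^2\rangle.\tag{8}$$

**The potential.** Put $\phi(b)=(e^{\lambda b}-1)/\lambda$ and $\psi(z)=e^z-1-z$. Write $\bar x_n=\mathbb E_tx_n$, $\bar b_n=\mathbb E_tb_n'$ and $d_n=b_n'-\bar b_n$. Then $|d_n|\le1$ and $b_n=(1-\delta)\bar x_n+\delta\bar b_n$.

The hypothesis implies $\lambda(1-\delta)\le1/2$, so $e^{\lambda b_n}\le2e^{\lambda\bar b_n}$. Convexity gives $\phi(b_n)\le\delta\phi(\bar b_n)+(1-\delta)\bar x_ne^{\lambda b_n}$. Therefore

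$$\phi(b_n)-\delta\mathbb E_t\phi(b_n')\le e^{\lambda\bar b_n}\Big[2(1-\delta)\bar x_n-\frac\delta\lambda\mathbb E_t\psi(\lambda d_n)\Big].\tag{9}$$

Since $\psi\ge0$, the sum of (9) over $n$ is always at most $2e^\lambda(1-\delta)\mu$.

**Slots with $\mu\ge M$.** For $\nu\ge-1$,

$$\sup_z\{\nu z-\psi(z)\}=(1+\nu)\ln(1+\nu)-\nu\le\nu^2.$$

Use Lemma 1 with $g(x)=x$, and take $\nu=\max\{8Z_n,-1\}$. Since $|\nu-8Z_n|\le(8Z_n)^4$,

$$\frac1\lambda\mathbb E_t\psi(\lambda d_n)\ge8\mathbb E_t[Z_nd_n]-\mathbb E_t(8Z_n)^4-\frac{64}\lambda\mathbb E_tZ_n^2.$$

We have $(\sigma M)^{-2}=(1-\delta)\lambda/C_0$. The two subtracted terms thus total at most

$$C(1-\delta)\bar x_n\big[(1-\delta)\lambda^2/C_0^2+1/C_0\big]\le(1-\delta)\bar x_n,$$

provided $C_0$ is large. Since $\mathbb E_tZ_n=0$, Lemma 1 also gives

$$\delta\mathbb E_t[Z_nd_n]\ge\tfrac12(1-\delta)\bar x_n-\delta r_n\mathbb E_t[Z_n(a'-\mathbb E_ta')].$$

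The bracket in (9) is therefore at most

$$-(1-\delta)\bar x_n+8\delta r_n\mathbb E_t[Z_n(a'-\mathbb E_ta')].$$

Now use $1\le e^{\lambda\bar b_n}\le e^\lambda$, the bound $\sum_n|Z_n|\le|\zeta|/\sigma$, and Cauchy–Schwarz. The sum of (9) over $n$ is at most

$$-(1-\delta)\mu+Ce^\lambda\delta\sigma^{-1}\sqrt{\operatorname{Var}_t(a')}.$$

**Summation.** The discounted expected sum of the left sides of (9) telescopes to $\sum_n\mathbb E\phi(b_{n,0})\ge0$. By (8) and Cauchy–Schwarz,

$$\sum_t\delta^{t+1}\mathbb E\sqrt{\operatorname{Var}_t(a')}\le\sqrt{\langle A^2\rangle/(1-\delta)}.$$

Combining the two kinds of slots proves (1).

Finally, take $M=\max\{M_0,\sqrt{C_0}\}\kappa$, so that $\lambda\le1$. Then (1) gives $\langle X\rangle=\langle\mu\rangle\le M+e(2M+C\kappa A(0))\le C\kappa$. ∎

## Appendix C: Proof of Theorem 2

Use Lemma 1 with $g(x)=\mathbf 1\{x>0\}$. Note that $0\le u_n\le C$.

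**(i)** Let $M\ge M_0$. When $\mu\ge M$, Lemma 1 and Cauchy–Schwarz give

$$(1-\delta)\bar g_n\le C(\kappa/M)^2\,\delta\operatorname{Var}_t(w_n').$$

By (8), $\langle\bar g_n\mathbf 1\{\mu\ge M\}\rangle\le C(\kappa/M)^2\langle u_n\rangle$. When $\mu<M$, Jensen's inequality gives $\mathbb E_tA(X)\ge A(M)$, so $\langle\mathbf 1\{\mu<M\}\rangle\le C\sqrt M\,W$. Averaging over clients,

$$\Pi\le CW(\kappa^2/M^2+\sqrt M).$$

Take $M=M_0\kappa^{4/5}$.

**(ii)** Let $\underline w$ be the infimum of $w_n$ over all histories, and put $M_1=\max\{M_0,(R/2)^{2/3}\}$. At a history with $X>M_1$, the client contributes. Lemma 1 and Assumption 2 then give, for every $z>0$,

$$\tfrac12(1-\delta)\sigma X\le\delta\mathbb E_t[(w_n'-\underline w)\zeta]\le\delta z\,\mathbb E_t(w_n'-\underline w)+Ce^{-s_0z}.$$

Our parameter range gives $\sigma\ge\sqrt{1-\delta}$. So taking $z$ to be a large constant multiple of $\ln(1/(1-\delta))$ makes the last term at most $(1-\delta)\sigma/4$. As $X\ge1$ and $r_n\ge1$, it follows that

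$$w_n\ge(1-\delta)\big[A(X)+\sigma X/(4z)\big]+\delta\underline w\ge(1-\delta)c(\sigma/z)^{1/3}+\delta\underline w.$$

At every other history, $w_n\ge(1-\delta)A(M_1)+\delta\underline w$. Taking the infimum over histories proves the claim. ∎

## Appendix D: Proof of Lemma 2

**Parameter bounds.** Since $2^j\le K<80H$ and $\sup_jk_j^{10}2^{-j/2}<\infty$,

$$2^{j/2}\gamma_j^2\le C(1-\delta)^2k_j^{10}2^{-j/2}(K+\sigma^2K^2)\le C(1-\delta)\eta.\tag{10}$$

For small $\eta_0$, this gives $\gamma_j^2\le1-\delta\le\eta\le1/16$.

Every edge factor lies in $[1-2k_j^{-2},1]$, and $\sum_j2k_j^{-2}\le1/10$. Hence

$$1/100\le0.9H/K\le b_n\le b_*\le1/36.\tag{11}$$

**The path.** Rearranging (2) gives

$$y_j-\hat y_j=\frac{\tau_j(1-\Delta_jy_j)}{\Delta_j},\qquad\frac{\tau_{j+1}}{\tau_j}=1+\frac{1-\Delta_j\hat y_j}{y_j(\hat y_j-\Delta_j)}.\tag{12}$$

Suppose $\tau_0\le\tau_j\le2\tau_0$. Then

$$0\le y_j-\hat y_j\le4(1-\delta)k_j^3\le\gamma_j\le1/4.\tag{13}$$

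So $\hat y_j-\Delta_j\ge y_j/2$, and $1\le\tau_{j+1}/\tau_j\le1+2/y_j^2$.

For $j<J$ we have $y_j>k_j$, and $\prod_j(1+2k_j^{-2})<2$. By induction, $\tau_0\le\tau_j\le2\tau_0$ for all $j\le J$. If $J<L$, we also get $\tau_0\le\tau_{J+1}\le6\tau_0\le12(1-\delta)$.

By (13), $1<\hat y_j\le y_j$ for $j<J$, and $y^\pm\in[1/2,2k_J]$. Both successors are therefore valid.

**Clients outside the team.** Let $B$ and $B^\pm$ denote old and new node values. For $j\le J$,

$$\delta B^\pm(v_j)=B(v_j)/(1+\tau_j).$$

This holds at the root because $\delta=1/(1+\tau_0)$. The second equation of (2) carries it down the path.

The first equation of (2) then gives $\delta B^\pm=B$ at the light child of $v_j$ for $j<J$. At the light child of $v_J$, the same holds on average over $\pm$, because its edge factor is linear in the tilt. Tilts within these subtrees do not change. Hence $p_n=0$ outside the team.

**Clients in the team.** If $J=L$, then $(1-\delta)p_n=b_n\tau_L/(1+\tau_L)$, so $b_n\le p_n\le4b_n<1/2$.

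If $J<L$, drop the index $J$ from $y,\hat y,\Delta,\gamma,k$. A team member has

$$\delta b_n^\pm=b_n\frac{1-\Delta/(\hat y\pm\gamma)}{(1+\tau_J)(1-\Delta/y)}.$$

The average of $1/(\hat y\pm\gamma)$ is $1/\hat y+\beta$, where

$$0\le\beta=\frac{\gamma^2}{\hat y(\hat y^2-\gamma^2)}\le3\gamma^2,$$

because $\hat y\ge3/4$ and $\gamma\le1/4$. Thus

$$\frac{(1-\delta)p_n}{b_n}=\frac{\tau_{J+1}}{1+\tau_{J+1}}+\frac{\Delta\beta}{(1+\tau_J)(1-\Delta/y)}.\tag{14}$$

The first term lies in $[1-\delta,12(1-\delta)]$ and the second in $[0,1-\delta]$. So $b_n\le p_n\le13b_n<1/2$.

Finally, $\hat y\le k$ and $\tau_J\le1$ give

$$\delta(b_n^+-b_n^-)=\frac{2b_n\Delta\gamma}{(\hat y^2-\gamma^2)(1+\tau_J)(1-\Delta/y)}\ge\frac\gamma{100k^5},$$

which is (4). ∎

## Appendix E: Proof of Lemma 3

**(a) and (b).** At $v_j$ with $j<J$, the tilt moves toward 1 by the same amount in both successors. So only an internal $v_J$ needs attention. We keep the notation of Appendix D and put $h(y)=y+1/y-2=(y-1)^2/y$. Note that $h(y)=h(1/y)$.

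If $y^+y^-\ge1$, then $h(y^+)\ge h(y^-)$. Otherwise $1-\gamma\le\hat y<\sqrt{1+\gamma^2}$, so $|y^\pm-1|\le2\gamma$. Then $h(y^\pm)\le8\gamma^2$, and both values of $q_J$ are zero. This proves (a).

By (13), either $1\le\hat y\le y$ or $1-\gamma\le\hat y<1$. In both cases $h(\hat y)\le h(y)+2\gamma^2$. Therefore

$$\tfrac12\big(q_J(y^+)+q_J(y^-)\big)\le h(\hat y)+\beta\le q_J(y)+13\gamma^2.$$

Together with (10), this proves (b).

**(c)** Put $P=\sum_np_n$ and $\varepsilon=\sqrt Q+\sqrt\eta+1/H$.

We first give a bound valid for every ledger. The team has at least $K2^{-J-1}$ members, so Lemma 2 and (11) give $P\ge H2^{-J-2}$. When $\iota=0$, at least $\max\{1,\lfloor P\rfloor\}\ge P/2$ clients work. Thus $\ell(0)\le2^{(J+3)/2}H^{-1/2}$. If $J\ge1$, the tilt of $v_{J-1}$ exceeds 21, so $Q\ge4\cdot2^{(J-1)/2}$. In all cases,

$$\ell(0)\le(3+Q)H^{-1/2}.\tag{15}$$

Now suppose $\varepsilon$ is below a small constant. Every tilt satisfies $h(y_v)\le Q+8\eta$, so $y_v\le1+C\varepsilon$ and $J=0$. Since $\sum_j\Delta_j$ is bounded, $b_n\ge(1-C\varepsilon)H/K$. By (12) and $\hat y_0\le y_0$,

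$$\frac{\tau_1}{\tau_0}\ge1+\frac{1-\Delta_0y_0}{y_0(y_0-\Delta_0)}\ge2-C\varepsilon.$$

Also $\tau_1\le12\eta$. So (14) gives $p_n\ge(2-C\varepsilon)b_n$ for each of the $K/2$ team members. Hence $P\ge(1-C\varepsilon)H$, and

$$\ell(0)\le(P-1)^{-1/2}\le(1+C\varepsilon)H^{-1/2}.$$

Using (15) when $\varepsilon$ is not small, we obtain $\ell(0)\le(1+C\varepsilon+Q)H^{-1/2}$ for every ledger. Part (c) follows from $\sqrt Q\le\sqrt\eta+Q/\sqrt\eta$ and $\eta\le1$. ∎

## Appendix F: Proof of Theorem 3

**The algorithm is well defined.** Put $\theta=C_1C_2\sqrt{\eta/H}$. Lemma 3 gives $\ell(0)\le V-\theta$ and $(V^++V^-)/2\le V+(1-\delta)\theta$.

With (5), these show that the right side of (6) is at most $\min\{A(1),V\}$ at $s=0$. At $s=1$ it is at least $A(1)$. By continuity, a least solution exists. The new promise lies in the required interval. Only countably many states are reachable, so the rule is measurable.

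**Promises are kept.** Under obedience, each outcome has probability $1/2$ whatever set is selected. Iterate the bounded recursions (3) and (6). At every state, $b_n$ is then the discounted expected work of tree client $n$, and $a$ is the discounted expected loss.

Initially $\sum_nb_n=H$, $Q=0$ and $a\le V$. The reserve works at most 1 per slot. This gives the stated bounds.

**No deviation is profitable.** Costs are bounded, so it suffices to check one-slot deviations. Unselected clients have no choice.

If the reserve is selected, or if $J=L$, a selected client works alone and cannot affect the next state. Since it is data-limited, $x_n=1$ is optimal.

Otherwise, suppose one of the $m\le K2^{-J}$ selected team members withholds $z\in(0,1]$. The signal falls by

$$\ln\frac{m+x_0}{m+x_0-z}\ge\frac z{2m}.$$

The probability of outcome $+$ therefore rises by at least

$$c_f\min\Big\{1,\frac z{2\sigma m}\Big\}\ge\frac{c_fz}{2(1+\sigma m)}.$$

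Lemma 3(a) gives $a^+\ge a^-$. By (4), the discounted continuation cost rises by at least $(1-\delta)z$, which is the computation cost saved. The current loss rises as well. The deviation is not profitable. ∎

## Appendix G: Proof of Theorem 4

**(i) and (ii).** Theorem 1 gives $\langle X\rangle\le\min\{N,C\kappa\}$. By Jensen's inequality, $W\ge A(\langle X\rangle)+\langle X\rangle/N$. This is at least $c\kappa^{-1/2}$. It is also at least $cN^{-1/3}$, by comparing $\langle X\rangle$ with $N^{2/3}$.

For the other direction, $1-\delta\le1/\kappa$ gives

$$\eta\le H/\kappa+(H/\kappa)^2.\tag{16}$$

Take $H=c_0\min\{N,\kappa\}$ for (i) and $H=c_0\min\{N^{2/3},\kappa\}$ for (ii), where $c_0=\min\{\eta_0/2,1/162\}$.

If $H\ge1$, Theorem 3 applies and gives $\langle X\rangle\ge H$ and $W\le CH^{-1/2}+2H/N$. If $H<1$, always select one data-limited client. This is a PPE with $\langle X\rangle=1>H$ and $W\le(R+1)H^{-1/2}$. Both claims follow.

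**(iii), sufficiency.** The condition says that $N^{2/3}/\kappa\to0$. Take $H=H_*$. Then $80H+1\le N/2$ for large $N$, and $\eta\to0$ by (16). Theorem 3 gives $W\le(1+o(1))W^{\rm fb}$.

**(iii), necessity.** Suppose $W^*/W^{\rm fb}\to1$, but $\kappa=O(N^{2/3})$ along a subsequence. By (ii), $\kappa=\Theta(N^{2/3})$ on that subsequence. In particular, $1-\delta\le1/\kappa\to0$.

Choose PPE with $W/W^{\rm fb}\to1$. The function $F(y)=2y^{-1/2}+y-3$ is convex and nonnegative, and it vanishes only at 1. We have

$$W-W^{\rm fb}=\frac{H_*}N\Big\langle F\Big(\frac{X+x_0}{H_*}\Big)\Big\rangle\ge\frac{H_*}N\Big\langle F\Big(\frac{\mu+x_0}{H_*}\Big)\Big\rangle.$$

With $M=H_*/2$, it follows that $\langle\mathbf 1\{\mu<M\}\rangle\to0$. Also $\langle A^2\rangle\le A(0)W\to0$.

Since $\kappa=O(M)$, the parameter $\lambda$ in Theorem 1 is bounded, and that theorem applies for large $N$. The left side of (1) is at least $(1-o(1))M$, while its right side is $o(M)$. This is a contradiction. ∎
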